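# Fixed-order LMI hierarchies do not improve on the circle criterion for large Gaussian ReLU feedback systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is gained by raising the order of sum of squares tests for the stability of feedback systems with rectified linear unit (ReLU) activations. We treat two Gaussian models: a recurrent network, and a network with one hidden layer whose width is a fixed integer multiple $\alpha$ of the state dimension. As the dimension grows, every fixed order has exactly the same threshold gain as the circle criterion. This covers polynomial Lyapunov functions of the state, the activations and arbitrary stable filters, together with all bounded-degree constraints on boundedly many neurons. The threshold is conservative. It equals $1/\sqrt2$ for the recurrent model, which is stable up to gain $0.877$ at least, and it loses a factor of at least $\sqrt\alpha/8$ for the hidden-layer model. The main tool is a deterministic theorem that extends incoherent, nondegenerate second-order pseudo-moments to any fixed degree, with all equality constraints kept exact.

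## 1 Introduction

Semidefinite programming has become a standard way to verify feedback loops that contain neural networks (see, e.g., [FMP22, YSA22, Kor22]). The simplest test is the circle criterion, which uses only a sector bound on each activation. For ReLUs, richer multipliers have been developed [MEN+24, NHDS24, NHDS26] within the theory of integral quadratic constraints [MR97]. The graph of a ReLU is semialgebraic, so moment and sum of squares (SOS) hierarchies [Las01] also apply.

Magron et al. [MEN+24] pair a primal linear matrix inequality (LMI) for stability with hierarchies of dual LMIs that search for a non-decaying ray. They prove finite convergence of a moment hierarchy for generic data. They leave open the convergence of a cheaper block-Hankel hierarchy and the tightness of the first order relaxation.

Convergence does not tell us which order is needed, and SOS programs have polynomial size only when the order is fixed. The practical question is therefore what a fixed order achieves on a large network. We answer it for two Gaussian models: asymptotically, it certifies no more than the circle criterion does. Above the circle threshold there is a functional that all bounded-degree SOS reasoning mistakes for a growing trajectory. This happens even at gains where $\|x\|^2$ is a Lyapunov function.

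**Outline and novelty with respect to earlier work.** Section 2 defines the certificates and the functionals that obstruct them. Section 3 states the threshold theorem, together with a lower bound for general plants with rotation-invariant transfer matrices. Section 4 proves the deterministic extension theorem, and Section 5 verifies its hypotheses.

Conservatism of multiplier tests is known from particular examples, such as [Kha26] for O'Shea–Zames–Falb multipliers. Our results concern typical systems and all fixed orders.

The closest techniques come from optimization over the hypercube. Degree-four SOS lower bounds for the Sherrington–Kirkpatrick model appear in [MRX20, KB21], and bounds of polynomially large degree in [GJJ+20]. Kunisky [Kun20] gave deterministic extensions of incoherent second moments. They reach unbounded degree for random projections of high rank, and degree six for low rank. The use of the apolar inner product and multiharmonic polynomials is taken from his work.

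These results constrain one linear form at a time to two values, whereas a ReLU ties two linear forms to a union of half-lines. Our new ingredient is to solve the constraints exactly at the level of cumulants, by inverting a Laplacian in the manner of Hörmander's $L^2$ method [Hör65]. The failure of entrywise nonnegativity to improve a spectral bound was shown for nonnegative principal component analysis in [BKW21]. Our second moments follow the same pattern of a spectral projector plus a small positive mean.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $Q\in\mathbb R^{m\times m}$, put $\tau(Q)=\operatorname{trace}(Q)/m$. The polynomials of degree at most $d$ form $\mathbb R[v]_d$. "W.h.p." means with probability tending to one as the dimension grows. A random square matrix $L$ is *bi-invariant* if $OLO'$ has the law of $L$ for all orthogonal $O,O'$.

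## 2 Problem setting and preliminary results

### 2.1 Problem statement

As in [MEN+24], consider
$$
\Sigma:\qquad \dot x=Ax+Bw,\qquad z=Cx+Dw,\qquad w=\Phi(z).
$$
Here $x\in\mathbb R^n$, $w,z\in\mathbb R^m$, $A$ is Hurwitz, $\|D\|<1$, and $\Phi$ applies $\phi(t)=\max(t,0)$ entrywise. *Stable* means globally asymptotically stable. Put
$$
s=w-z,\qquad G(\lambda)=C(\lambda I-A)^{-1}B+D.
$$
The relation $w=\Phi(z)$ is equivalent to $w_i\ge0$, $s_i\ge0$ and $w_is_i=0$ for all $i$. A *ray* is a nonzero solution of
$$
Ax+Bw=\lambda x,\qquad w=\Phi(Cx+Dw),\qquad\lambda\ge0. \tag{1}
$$
It gives the non-decaying trajectory $e^{\lambda t}x$.

Our two models have $A=-I$, $D=0$ and a gain $g>0$. All random entries are independent.

- **Recurrent model.** Here $m=n$, $B=gW$ and $C=I$, with $W_{ij}\sim N(0,1/n)$.
- **Hidden-layer model.** Here $m=\alpha n$ for a fixed integer $\alpha\ge1$, $B=gW_2$ and $C=W_1$, with $(W_1)_{ij}\sim N(0,1/n)$ and $(W_2)_{ij}\sim N(0,1/m)$.

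### 2.2 Stability certificates

**Definition 1.** A *$d$-local inequality* is a polynomial $f$ of degree at most $d$ in the variables $(z_i,w_i,\dot z_i,\dot w_i)$ of at most $d$ neurons. It must be nonnegative whenever $w_i=\phi(z_i)$ and $\dot w_i$ is the one-sided derivative of $\phi$ at $z_i$ in the direction $\dot z_i$. It is *static* if it contains no dotted variable.

Examples are $1$, $\pm w_is_i$, products of at most $d$ factors $w_i$ or $s_j$, and all copositive multipliers on at most $d$ neurons.

Adjoin to $\Sigma$ a filter $\dot\eta=A_\eta\eta+B_\eta(x,w)$ of any order, with $A_\eta$ Hurwitz. Treat $(x,w,\eta,\dot w)$ as free variables, and express $z,\dot x,\dot z,\dot\eta$ through the linear equations. Let $\mathcal K_d$ be the cone generated by the products $p^2f$, where $\deg p\le d$ and $f$ is a $d$-local inequality. The polynomial $p$ may involve all the variables.

**Definition 2.** Let $d\ge2$. A *certificate of degree $d$* consists of such a filter and a polynomial $V(x,w,\eta)$ of degree at most $d$ with
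$$
V\in\mathcal K_d,\qquad-\dot V-\|x\|^{2k}\in\mathcal K_d\quad\text{for some integer }1\le k\le d/2.
$$

After scaling, a solution of the primal LMI of [MEN+24, Section 3] is a certificate of degree two. The *circle criterion* is the special case of that LMI with the single multiplier $2w^T(z-w)$.

### 2.3 Pseudo-rays

For a fixed $\lambda\ge0$, regard $x=(\lambda I-A)^{-1}Bw$ and $z=G(\lambda)w$ as linear functions of $w$.

**Definition 3.** A *pseudo-ray of degree $d$ and rate $\lambda$* is a linear functional $\mathcal L$ on $\mathbb R[w]_{3d}$ such that
$$
\mathcal L(1)=1,\qquad\mathcal L(\|x\|^2)>0,\qquad\mathcal L(p^2f)\ge0
$$
for all $p\in\mathbb R[w]_d$ and all static $d$-local inequalities $f$.

Evaluation at a ray is a pseudo-ray of every degree.

Recall that the moment relaxation in [MEN+24, Section 5.3] is Lasserre's relaxation of (1). It uses the normalization $\|(x,w)\|^2=1$ and writes the sign conditions as $w_iw_j,\ w_is_j,\ s_is_j\ge0$.

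**Proposition 4.** Suppose that $\Sigma$ has a pseudo-ray of degree $d\ge2$. Then:

(i) $\Sigma$ has no certificate of degree $d$;

(ii) the moment relaxation is feasible at every order $N\le d/2$;

(iii) the block-Hankel relaxation of [MEN+24, Section 4.2] is feasible at every order.

**Proof of Proposition 4.** For $1\le j<d$ and real $t$, we have $\mathcal L\big(\|x\|^{2j-2}(t-\|x\|^2)^2\big)\ge0$. The numbers $\mathcal L(\|x\|^{2j})$, $j\le d$, are therefore log-convex, and hence positive.

(i) Substitute $\eta=(\lambda I-A_\eta)^{-1}B_\eta(x,w)$ and $\dot w=\lambda w$. The formal derivative of $\chi=(x,w,\eta)$ becomes $\lambda\chi$. Every local inequality becomes a static one, also after all variables are multiplied by $e^{\lambda t}$. Given a certificate, $\varphi(t)=\mathcal L(V(e^{\lambda t}\chi))$ would satisfy
$$
\varphi(t)\ge0,\qquad\varphi'(t)\le-\mathcal L(\|x\|^{2k})<0\qquad(t\ge0),
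$$
which is impossible.

(ii) Give the variable $\lambda$ its fixed value. For $p$ homogeneous of degree $j\le2N$ in $(x,w)$, define $\mathcal L'(p)=0$ if $j$ is odd, and otherwise
$$
\mathcal L'(p)=\mathcal L\big(p\,\|(x,w)\|^{2N-j}\big)\big/\mathcal L\big(\|(x,w)\|^{2N}\big).
$$
The linear equations and the normalization hold identically. Complementarity holds because $\pm w_is_i$ are local inequalities and every multiplier is a difference of squares.

Let $f$ be $1$ or one of the quadratic sign conditions. Splitting $p$ by parity gives $\mathcal L'(fp^2)=\mathcal L'(fp_{\rm even}^2)+\mathcal L'(fp_{\rm odd}^2)$. Each term homogenizes to $f$ times a sum of squares, and so is nonnegative.

(iii) Let $H=\mathcal L\big((x,w)(x,w)^T\big)$ and take $\lambda^jH$ as the $j$th Hankel block. The resulting matrix is nonzero and positive semidefinite. The remaining constraints follow from $Ax+Bw=\lambda x$ and the $2$-local inequalities. ∎

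## 3 The certification threshold

### 3.1 Theoretical results

Set $r=\sqrt2$ for the recurrent model. For the hidden-layer model, set
$$
r=\min_{0<t<1}\left(\frac{\sqrt\alpha}{2t}+\frac{t}{\sqrt\alpha\,(1-t^2)}\right)\ \ge\ \max\left(\sqrt2,\frac{\sqrt\alpha}2\right). \tag{2}
$$
Our main result is the following.

**Theorem 5.** Consider either Gaussian model. Fix $g$ and $d\ge2$, and let $n\to\infty$.

(i) If $g<1/r$, then w.h.p. the circle criterion holds.

(ii) If $g>1/r$, then w.h.p. there is no certificate of degree $d$. Moreover, the moment relaxation of order $d$ and the block-Hankel relaxations of all orders are feasible.

The next statement shows that these failures occur on stable systems.

**Proposition 6.** For fixed $g$, the following hold w.h.p.

(i) The recurrent model is stable if $g<2\cdot3^{-3/4}=0.877\ldots$, and it has no ray if $g<\sqrt2$.

(ii) The hidden-layer model is stable if $g<\sqrt\alpha/(2+2\sqrt\alpha)$, and in particular if $g<1/4$.

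In both stability assertions, $\|x\|^2$ is a strict Lyapunov function.

To prove Theorem 5 we need a result for general plants, which is established in Section 5.

**Theorem 7.** Fix $\lambda\ge0$, $\delta>0$ and $d\ge2$. Consider random systems $\Sigma$ with $m\to\infty$ for which $L=G(\lambda)$ is bi-invariant. Assume that w.h.p.

- $\|L\|\le1/\delta$ and $\tau(L^TL)\le1-\delta$;
- at least $\delta m$ eigenvalues of $(L+L^T)/2$ exceed $1+\delta$.

Then w.h.p. $\Sigma$ has a pseudo-ray of degree $d$ and rate $\lambda$.

Bi-invariance holds, for instance, for any plant whose inputs and outputs are mixed by independent Haar orthogonal matrices.

**Proof of Theorem 5.** We have $G(\lambda)=gL_0/(1+\lambda)$, with $L_0=W$ or $L_0=W_1W_2$. This matrix is bi-invariant and has bounded norm w.h.p. Also $\tau(L_0^TL_0)\to1$ in probability.

Polynomials in independent normalized square real Gaussian matrices and their transposes converge, in moments and in norm, to the same polynomials in free circular elements [Sch05]. Matrix coefficients are allowed, so this applies to the square blocks of $W_1$ and $W_2$. The law of a circular element is invariant under phases. Hence the spectral distribution of
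$$
\tfrac12(e^{\mathrm i\theta}L_0+e^{-\mathrm i\theta}L_0^T)
$$
has a limit independent of $\theta$, and the largest eigenvalue converges to the right edge of that limit.

For $W$, the limit is the semicircle law of radius $\sqrt2$. For $W_1W_2$ and $\theta=0$, polarization writes the matrix as $\frac{\sqrt\alpha}{2m}(YY^T-Y'Y'^T)$, where $Y,Y'$ are independent standard Gaussian $m\times n$ matrices. The limit law of $(YY^T-Y'Y'^T)/m$ has inverse Cauchy transform $1/t+2t/(\alpha(1-t^2))$. Its right edge is the minimum of this function on $(0,1)$ [SC95]. In both models the edge is therefore $r$.

(i) By a finite net in $\theta$, the numerical radius of $gL_0$ is below one w.h.p. Then $G(\mathrm i\omega)+G(\mathrm i\omega)^*\prec2I$ for all $\omega\in\mathbb R\cup\{\infty\}$. The strict Kalman–Yakubovich–Popov lemma [Ran96] gives a symmetric $P$ for which
$$
2x^TP(-x+Bw)+2w^T(Cx-w)
$$
is negative definite. Setting $w=0$ shows that $P\succ0$.

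(ii) Choose $g_0\in(1/r,\min(g,1))$ and put $\lambda=g/g_0-1$. Then $G(\lambda)=g_0L_0$ satisfies the assumptions of Theorem 7 for small $\delta$. Apply that theorem with degree $2d$, followed by Proposition 4. ∎

**Proof of Proposition 6.** We use the Slepian, Sudakov–Fernique and Gordon inequalities, and Gaussian concentration [Gor88, Ver18]. Each extremum below is $O(n^{-1/2})$-Lipschitz in the relevant standard Gaussian variables, so it suffices to bound its expectation. Let $\zeta,\zeta'\sim N(0,I_n/n)$ be independent.

(i) For a unit vector $x$, put $a=\|\Phi(x)\|$. Gaussian comparison gives
$$
\mathbb E\sup_{\|x\|=1}x^TW\Phi(x)\le\mathbb E\sup_{\|x\|=1}\big(a\,\zeta^Tx+\zeta'^T\Phi(x)\big).
$$
The expression on the right is at most
$$
a\|\Phi(a\zeta+\zeta')\|+a\sqrt{1-a^2}\,\|\Phi(-\zeta)\|
=\frac a{\sqrt2}\left(\sqrt{1+a^2}+\sqrt{1-a^2}\right)+o(1),
$$
uniformly in $a\in[0,1]$. The maximum of the main term is $3^{3/4}/2$. This proves that $\|x\|^2$ decreases strictly in the stated range.

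Now let $g<\sqrt2$. On the event $\|W\|\le3$, a ray yields a vector $y$ with
$$
y=W\Phi(y)/\|\Phi(y)\|,\qquad\|\Phi(y)\|\ge1/g,\qquad\|y\|\le3.
$$
Minimize over all $y$ satisfying the last two conditions. Gordon's inequality gives
$$
\mathbb E\min_y\left\|y-\frac{W\Phi(y)}{\|\Phi(y)\|}\right\|
\ge\mathbb E\min_y\left(\|y-\zeta\|-\frac{\zeta'^T\Phi(y)}{\|\Phi(y)\|}\right).
$$
Put $b=\|y-\zeta\|$, so that $b\ge1/g-1/\sqrt2-o(1)$. For real $t$, considering the two signs of $y_i$ shows that
$$
2t\zeta_i'\phi(y_i)\le(y_i-\zeta_i)^2+\phi(\zeta_i+t\zeta_i')^2-\phi(\zeta_i)^2.
$$
Summing over $i$ gives $2t\zeta'^T\Phi(y)\le b^2+t^2/2+o(1)$, uniformly for bounded $t$. Take $t=\sqrt2\,b$. The quantity being minimized is then at least $b(1-g/\sqrt2)-o(1)$, which is bounded away from zero. Thus there is no ray.

(ii) Condition on $W_1$. The map $x\mapsto x\Phi(W_1x)^T$ is $2\|W_1\|$-Lipschitz from the unit sphere to the Frobenius norm. Hence
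$$
\mathbb E_{W_2}\sup_{\|x\|=1}x^TW_2\Phi(W_1x)\le2\|W_1\|/\sqrt\alpha.
$$
The claim follows from $\|W_1\|\to1+\sqrt\alpha$. ∎

### 3.2 Examples

Evaluating the formulas above gives the following values.

| Model | Threshold of every fixed degree | Stable at least up to |
|---|---|---|
| Recurrent | $0.707$ | $0.877$ |
| Hidden layer, $\alpha=100$ | $0.166$ | $0.454$ |
| Hidden layer, $\alpha=10^4$ | $0.0196$ | $0.495$ |

By (2), the loss in the hidden-layer model is a factor of at least $\sqrt\alpha/8$. In the recurrent model, the relaxations of (1) are feasible throughout $1/\sqrt2<g<\sqrt2$, although (1) has no solution. In particular, the block-Hankel hierarchy is not complete, even for generic data.

## 4 Extension of second moments to higher orders

### 4.1 The extension theorem

This section is deterministic. For $i=1,\dots,m$, let $\mu_i$ be a probability measure on $\mathbb R^q$ with exactly $q+1$ atoms, mean zero and covariance $I_q$. The constant $1$ and the coordinates $\xi_{i1},\dots,\xi_{iq}$ form an orthonormal basis of $L^2(\mu_i)$. Let $t_{iaba'}$ denote the third moments of $\mu_i$. Then the quadrics
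$$
Q_{iab}=\xi_{ia}\xi_{ib}-\delta_{ab}-\sum_{a'}t_{iaba'}\,\xi_{ia'}
$$
vanish on the support of $\mu_i$.

These quadrics reduce any polynomial in the $\xi_i$, without raising its degree, to one that is affine in each $\xi_i$. Each support is an affine basis, so the following holds.

**(R)** A polynomial vanishing on the product of the supports is a combination of the $Q_{iab}$ in which no term has larger degree than the polynomial itself.

**Theorem 8.** Fix integers $q,N\ge1$ and a real $\kappa\ge1$. Let $m$ be sufficiently large in terms of these, and put $\varepsilon=m^{-1/2}\log^\kappa m$. Let $\gamma_1,\dots,\gamma_m\in\mathbb R^{q\times\nu}$ satisfy $\gamma_i\gamma_i^T=I_q$. Write $\Gamma_{ij}=\gamma_i\gamma_j^T$, and assume:

- **(H1)** $\sum_i\gamma_i^T\gamma_i\preceq\kappa I$;
- **(H2)** $\|\Gamma_{ij}\|\le\varepsilon$ for $i\ne j$;
- **(H3)** $\|\sum_i\gamma_i^TS_i\gamma_i\|_F^2\ge\kappa^{-1}\sum_i\|S_i\|_F^2$ for all symmetric $S_i$;
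- **(H4)** all atoms of the $\mu_i$ have norm at most $\log^\kappa m$.

Substitute $\xi_i=\gamma_iv$, where $v\in\mathbb R^\nu$. Then there is a linear functional $\mathcal L$ on $\mathbb R[v]_{2N}$ with
$$
\mathcal L(1)=1,\qquad\mathcal L(v)=0,\qquad\mathcal L(vv^T)=I,
$$
$$
\mathcal L(P^2)\ge0\quad(\deg P\le N),\qquad\mathcal L(PQ_{iab})=0\quad(\deg P\le2N-2).
$$

In this section, constants in $\lesssim$ depend only on $q,N,\kappa$, and estimates concern degrees at most $2N$. A quantity is *moderate* if it is $\lesssim\log^cm$, and *negligible* if it is $\lesssim m^{-c}$, for some $c=c(q,N,\kappa)>0$.

### 4.2 Preliminaries on the apolar inner product

Equip polynomials with $\langle P,P'\rangle=(P(\partial)P')(0)$. Different degrees are orthogonal, and $\|PP'\|\lesssim\|P\|\|P'\|$.

Let $\partial_{ia}$ be the derivative along row $a$ of $\gamma_i$, and put $\nabla_i=(\partial_{ia})_a$. The adjoint of $\partial_{ia}$ is multiplication by $\xi_{ia}$, and $\partial_{ia}\xi_{jb}=\Gamma_{ij}^{ab}$. For homogeneous $P$ we have $\sum_l\|\partial P/\partial v_l\|^2=(\deg P)\|P\|^2$. Thus (H1) gives
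$$
\sum_i\|\nabla_iP\|^2\lesssim\|P\|^2,\qquad\sum_i\|\Gamma_{ij}\|^2\lesssim1. \tag{3}
$$

Define
$$
(\mathcal DP)_{iab}=\partial_{ia}\partial_{ib}P,\qquad\mathcal M=\ker\mathcal D,\qquad\mathcal M_i=\{X\in\mathcal M:\nabla_iX=0\}.
$$
These spaces are graded and stable under differentiation, and $\partial_{ia}\mathcal M\subset\mathcal M_i$.

Write $\widehat P(v,v')=P(v+v')$. This map is multiplicative and bounded. Its adjoint is restriction to $v'=v$, so
$$
\langle P,XY\rangle=\langle\widehat P,X(v)Y(v')\rangle.
$$

Let $\mathcal X$ be $\mathcal M$ or $\mathcal M_i$. For a polynomial $\Theta(v,v')$, let $\|\Theta\|_{\mathcal X}$ be the norm of the bilinear form $\langle\Theta,X(v)Y(v')\rangle$ on $\mathcal X\times\mathcal X$. Then
$$
\|\Theta\Theta'\|_{\mathcal X}\lesssim\|\Theta\|_{\mathcal X}\|\Theta'\|_{\mathcal X}. \tag{4}
$$
Indeed, the form of $\Theta\Theta'$ at $(X,Y)$ is the tensor product of the two forms at $(\widehat X,\widehat Y)$, and $\widehat X,\widehat Y\in\mathcal X\otimes\mathcal X$.

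### 4.3 A Laplacian for the equality constraints

Fix $2\le k\le2N$. An *array* is a family $R=(R_{iab})$ of homogeneous polynomials of degree $k-2$, symmetric in $a,b$. Put
$$
\|R_i\|^2=\sum_{a,b}\|R_{iab}\|^2,\qquad\|R\|_2^2=\sum_i\|R_i\|^2,\qquad\|R\|_1=\sum_i\|R_i\|.
$$
Then $\mathcal D^*R=\sum\xi_{ia}\xi_{ib}R_{iab}$. Let $\mathcal H=\mathcal D^*\mathcal D$ and $\mathcal N_i=\sum_a\xi_{ia}\partial_{ia}$.

Define an operator $\Omega\succeq0$ on arrays by the following form, with sums over all indices:
$$
\langle R,\Omega R\rangle=\frac12\sum\|\partial_{ja'}\partial_{jb'}R_{iab}-\partial_{ia}\partial_{ib}R_{ja'b'}\|^2
+2\sum\|\partial_{ib'}R_{iab}-\partial_{ib}R_{iab'}\|^2. \tag{5}
$$
Mixed derivatives commute, so $\Omega\mathcal D=0$.

Our Laplacian is $\Delta=\mathcal D\mathcal D^*+\Omega$. It splits as $\Delta_0+\Delta_1+\Delta_2$, where
$$
\begin{aligned}
(\Delta_0R)_i&=(\mathcal H+4\mathcal N_i+2)R_i,\\
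(\Delta_1R)_i&=2\sum_{j\ne i}\Gamma_{ij}R_j\Gamma_{ij}^T,\\
(\Delta_2R)_{iab}&=2\sum_{j\ne i}\sum_{a',b'}\xi_{jb'}\big(\Gamma_{ij}^{aa'}\partial_{ib}+\Gamma_{ij}^{ba'}\partial_{ia}\big)R_{ja'b'}.
\end{aligned}
$$
To check this, expand $\partial_{ia}\partial_{ib}(\xi_{ja'}\xi_{jb'}R_{ja'b'})$ and sort by the number of derivatives that fall on $R$.

- The terms with none give $2+\Delta_1$.
- The terms with one give $\Delta_2$ when $j\ne i$. When $j=i$, they cancel the cross terms of the second sum in (5), leaving $4\mathcal N_i$.
- The terms with two cancel the cross terms of the first sum in (5), leaving $\mathcal H$.

**Lemma 9.** There is a constant $\Lambda\ge2$ such that the following hold for large $m$.

(i) The spectra of $\Delta$ and $\Delta_0$ lie in $[1/\kappa,\Lambda]$, and $\|\Delta_2\|_{2\to2}\lesssim\varepsilon$.

(ii) If $\Omega U=0$, then $F=\mathcal D^*\Delta^{-1}U$ satisfies $\mathcal DF=U$.

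(iii) If $X\in\mathcal M_i$, then $\|\mathcal D(\xi_{ia}X)\|_2\lesssim\varepsilon\|X\|$.

(iv) For every $P$,
$$
\operatorname{dist}(P,\mathcal M)\lesssim\|\mathcal DP\|_2,\qquad\operatorname{dist}(P,\mathcal M_i)\lesssim\|\mathcal DP\|_2+\|\nabla_iP\|.
$$

**Proof of Lemma 9.** (i) By (H2) and (3),
$$
|\langle R',\Delta_2R\rangle|\lesssim\varepsilon\sum_{i,j}\|\nabla_jR_i'\|\|\nabla_iR_j\|\lesssim\varepsilon\|R'\|_2\|R\|_2.
$$
Applying (H1) and (H3) coefficientwise gives $2/\kappa\preceq2+\Delta_1\preceq2\kappa^2$. The operators $\mathcal H$ and $\mathcal N_i$ are bounded and positive semidefinite. This proves (i).

(ii) Since $\Omega\mathcal D=0$ and $\mathcal D^*\Omega=0$, the operator $\Omega$ commutes with $\Delta$. Hence $\Omega\Delta^{-1}U=0$, and $U=\mathcal D\mathcal D^*\Delta^{-1}U$.

(iii) Component $j$ of $\mathcal D(\xi_{ia}X)$ has norm $\lesssim\|\Gamma_{ji}\|\|\nabla_jX\|$. It vanishes for $j=i$. Now use (H2) and (3).

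(iv) As $\Delta\mathcal D=\mathcal D\mathcal H$, every nonzero eigenvalue of $\mathcal H$ is at least $1/\kappa$. This gives the first bound.

For the second, let $\mathcal T$ be the compression of $\mathcal N_i$ to $\mathcal M$. Its kernel is $\mathcal M_i$. For $X\in\mathcal M$ we have $\mathcal N_i^2X=\mathcal N_iX$, so
$$
\|\mathcal N_iX\|^2=\langle X,\mathcal TX\rangle=\|\nabla_iX\|^2.
$$
By (iii) and the first bound, $\|\mathcal N_iX-\mathcal TX\|\lesssim\varepsilon\|\nabla_iX\|$. Thus $\mathcal T^2\succeq\mathcal T/2$, and $\operatorname{dist}(X,\mathcal M_i)^2\le2\|\nabla_iX\|^2$. Apply this to the projection of $P$ onto $\mathcal M$. ∎

Positivity will require finer information about $\Delta^{-1}$. For a symmetric matrix $S$ and homogeneous polynomials $X,Y$ of total degree $k-2$, let $[i,S,X,Y]$ be the array whose only nonzero component is $R_i=S\,XY$. Call it *elementary* if $X,Y\in\mathcal M_i$ and $\|S\|_F,\|X\|,\|Y\|\le1$.

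Let $\|\cdot\|_\star$ be the norm whose unit ball is the convex hull of the elementary arrays and of $\{R:\|R\|_1\le\varepsilon\}$. Then $\|R\|_1\lesssim\|R\|_\star$. Projecting $X$ and $Y$ onto $\mathcal M_i$ gives
$$
\|[i,S,X,Y]\|_\star\lesssim\|S\|_F\left(\|X\|\|Y\|+\frac{\operatorname{dist}(X,\mathcal M_i)\|Y\|+\|X\|\operatorname{dist}(Y,\mathcal M_i)}{\varepsilon}\right). \tag{6}
$$

**Lemma 10.** Suppose that $\max_i\|U_i\|$ is moderate and that $\langle U,R\rangle$ is negligible, uniformly over elementary $R$. Then $\langle U,\Delta^{-1}R\rangle$ is negligible, uniformly over $\|R\|_\star\le1$.

**Proof of Lemma 10.** We first show that $\|\Delta\|_{\star\to\star}\lesssim1$. By (3) and Cauchy–Schwarz, $\|\Delta\|_{1\to1}\lesssim1$. It therefore suffices to consider an elementary array $R=[j,S,X,Y]$.

For $\Delta_0$, we have $\mathcal N_j(XY)=0$ and
$$
\mathcal H(XY)=2\sum_{l\ne j}(\mathcal N_lX)(\mathcal N_lY).
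$$
Also $\nabla_j\mathcal N_lX=\Gamma_{jl}\nabla_lX$. Lemma 9(iii) and (iv) then give $\operatorname{dist}(\mathcal N_lX,\mathcal M_j)\lesssim\varepsilon\|\nabla_lX\|$, and likewise for $Y$. By (6) and (3),
$$
\|\Delta_0R\|_\star\lesssim1+\sum_l\|\nabla_lX\|\|\nabla_lY\|\lesssim1.
$$

For $\Delta_1$, the same estimates and (H2) give
$$
\|\Delta_1R\|_\star\lesssim\sum_{i\ne j}\|\Gamma_{ij}\|^2\left(1+\frac{\|\nabla_iX\|+\|\nabla_iY\|}\varepsilon\right)\lesssim1.
$$

Component $i$ of $\Delta_2R$ is a sum of boundedly many terms $S'(\partial_{ib}X)(\xi_{jb'}Y)$ with $\|S'\|_F\lesssim\|\Gamma_{ij}\|$, and of the same terms with $X$ and $Y$ exchanged. Here $\partial_{ib}X\in\mathcal M_i$, and Lemma 9 gives $\operatorname{dist}(\xi_{jb'}Y,\mathcal M_i)\lesssim\varepsilon+\|\nabla_iY\|$. Such terms contribute at most a constant times
$$
\sum_{i\ne j}\|\Gamma_{ij}\|\|\nabla_iX\|\big(1+\varepsilon^{-1}\|\nabla_iY\|\big)\lesssim1.
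$$
This proves the bound on $\Delta$.

Now put $T=I-\Delta/\Lambda$, $T_0=I-\Delta_0/\Lambda$ and $\rho=1-1/(\kappa\Lambda)$. The assumptions make $U$ negligible on the whole unit ball of $\|\cdot\|_\star$. So there are constants $c>0$ and $\Lambda'\ge2$ such that, on this ball,
$$
|\langle U,T^JR\rangle|\lesssim m^{-c}(\Lambda')^J\qquad(J\ge0). \tag{7}
$$

We need a second bound for large $J$. We have $\|T\|_{2\to2}\le\rho$, and $\|T_0\|_{1\to1}\le\rho$ because $T_0$ acts componentwise. Since $\sum_{i\ne j}\|\Gamma_{ij}\|^4\lesssim\varepsilon^2$, Lemma 9(i) gives $\|T-T_0\|_{1\to2}\lesssim\varepsilon$. Use
$$
T^J=T_0^J+\sum_{l<J}T^l(T-T_0)T_0^{J-1-l}
$$
and $\|\cdot\|_1\le\sqrt m\,\|\cdot\|_2$ to obtain
$$
|\langle U,T^JR\rangle|\lesssim\max_i\|U_i\|\,(1+J\varepsilon\sqrt m)\,\rho^J. \tag{8}
$$
The factor $\varepsilon\sqrt m$ is moderate.

Finally, $\Delta^{-1}=\Lambda^{-1}\sum_JT^J$. Use (7) for $J\le c\log m/(2\log\Lambda')$ and (8) for the remaining terms. Both sums are negligible. ∎

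### 4.4 Construction of the functional

**Proof of Theorem 8.** We take
$$
\mathcal L(P)=\langle P,e^F\rangle,\qquad F=F_2+\dots+F_{2N},\qquad F_2=\tfrac12\|v\|^2,
$$
with $F_k$ homogeneous of degree $k$. The moments of degree at most two are then as required.

*Step 1: the equalities.* We need $Q_{iab}(\partial)e^F$ to have no term of degree at most $2N-2$. Now
$$
e^{-F}Q_{iab}(\partial)e^F=\partial_{ia}\partial_{ib}F+\partial_{ia}F\,\partial_{ib}F-\delta_{ab}-\sum_{a'}t_{iaba'}\partial_{ia'}F.
$$
The constant term vanishes. For $k\ge3$, the part of degree $k-2$ vanishes exactly when $\mathcal DF_k=U$, where
$$
U_{iab}=\sum_{a'}t_{iaba'}\partial_{ia'}F_{k-1}-\sum_{l=2}^{k-2}\partial_{ia}F_l\,\partial_{ib}F_{k-l}. \tag{9}
$$

Suppose the lower equations hold. Then the series $u_{iab}=Q_{iab}(\partial)e^{F_2+\dots+F_{k-1}}$ equals $-U_{iab}$ plus terms of higher degree. Comparing the terms of degree $k-4$ in
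$$
Q_{ja'b'}(\partial)u_{iab}=Q_{iab}(\partial)u_{ja'b'}
$$
shows that the first sum in (5) vanishes at $U$.

Next, $\xi_{ib'}Q_{iab}-\xi_{ib}Q_{iab'}$ has degree at most two and vanishes on the support of $\mu_i$. By (R), it is a combination of the quadrics with constant coefficients. Hence $\partial_{ib'}u_{iab}-\partial_{ib}u_{iab'}$ has no term of degree $k-3$, and the second sum in (5) also vanishes at $U$.

Thus $\Omega U=0$. By Lemma 9(ii), we may define $F_k=\mathcal D^*\Delta^{-1}U$.

*Step 2: estimates.* Let $\beta_k$ be the supremum of $|\langle F_k,XY\rangle|$ over homogeneous $X,Y$ of positive degrees and norm at most one. Let $\sigma_k$ be the same supremum restricted to $X,Y\in\mathcal M$. We claim that
$$
\beta_k\text{ is moderate for }k\ge2,\qquad\sigma_k\text{ is negligible for }k\ge3. \tag{10}
$$
We have $\beta_2=1$. Assume (10) below $k$. Since $\|\nabla_iF_l\|\lesssim\beta_l$, equation (9) and (H4) show that $\max_i\|U_i\|$ is moderate.

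Let $X,Y\in\mathcal M_i$ be homogeneous, of norm at most one and total degree $l-1$, where $2\le l<k$. If $l=2$, then $\langle\partial_{ia}F_2,XY\rangle=\partial_{ia}(XY)(0)=0$. If $l\ge3$, we may assume $\deg Y\ge1$, and Lemma 9(iii) and (iv) give
$$
|\langle\partial_{ia}F_l,XY\rangle|=|\langle F_l,(\xi_{ia}X)Y\rangle|\lesssim\sigma_l+\varepsilon\beta_l.
$$
So $\|\widehat{\partial_{ia}F_l}\|_{\mathcal M_i}$ is negligible. By (4) and (9), $U$ is negligible on elementary arrays, and Lemma 10 applies.

Now let $X,Y\in\mathcal M$ be homogeneous, of norm at most one and total degree $k$. Then
$$
(\mathcal D(XY))_{iab}=\partial_{ia}X\,\partial_{ib}Y+\partial_{ib}X\,\partial_{ia}Y.
$$
All four factors lie in $\mathcal M_i$, so $\|\mathcal D(XY)\|_\star\lesssim1$ by (3). As $\langle F_k,XY\rangle=\langle U,\Delta^{-1}\mathcal D(XY)\rangle$, we conclude that $\sigma_k$ is negligible.

To bound $\beta_k$, write $\mathsf C_PX=X(\partial)P$, so that $\|\mathsf C_P\|\lesssim\|P\|$. Let $P_i=\partial_{ia}F_l$ with $l<k$, and let $X$ be homogeneous of positive degree. Then (3) gives
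$$
\sum_i\|\mathsf C_{P_i}X\|^2\lesssim\beta_l^2\|X\|^2. \tag{11}
$$
For a product $P_iP_i'$ in (9), the polynomial $X(\partial)(P_iP_i')$ is the restriction of $(\mathsf C_{P_i}\otimes\mathsf C_{P_i'})\widehat X$ to $v'=v$. Each bihomogeneous component of $\widehat X$ has positive degree in at least one factor. Use (11) on that factor and the uniform operator bound on the other.

It follows that $\|X(\partial)U\|_2$ is moderate when $\|X\|\le1$. By Lemma 9(iv), so is $\operatorname{dist}(X(\partial)F_k,\mathcal M)$. Hence $\langle F_k,XY\rangle$ is moderate when either $X$ or $Y$ is orthogonal to $\mathcal M$. When both lie in $\mathcal M$, it is at most $\sigma_k$. Decomposing $X$ and $Y$ proves (10).

*Step 3: positivity.* Every homogeneous polynomial has the form $X+\mathcal D^*R$ with $X\in\mathcal M$. Modulo the quadrics, $\mathcal D^*R$ has lower degree. By induction on the degree and Step 1, it suffices to prove $\mathcal L(X^2)\ge0$ for $X\in\mathcal M$ of degree at most $N$.

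Write
$$
F(v+v')=F(v)+F(v')+v^Tv'+\Xi(v,v').
$$
Every term of $\Xi$ has positive degree in both variables, and $\|\Xi\|_{\mathcal M}$ is negligible by (10). Put $Y=e^{F(\partial)}X$, which belongs to $\mathcal M$. Then
$$
\mathcal L(X^2)=\big\langle X(v)X(v'),e^{F(v+v')}\big\rangle=\big\langle Y(v)Y(v'),e^{v^Tv'+\Xi}\big\rangle.
$$
Only the powers of order at most $N$ in the last exponential contribute. With $\Xi$ removed, the value is $\|Y\|^2$. By (4), restoring $\Xi$ changes it by a negligible multiple of $\|Y\|^2$. Hence $\mathcal L(X^2)\ge\frac12\|Y\|^2$ for large $m$. ∎

## 5 Pseudo-rays for bi-invariant plants

**Proof of Theorem 7.** Put $M=I-L$, so that $s=Mw$. We choose a mean and a covariance for $w$ under which each pair $(w_i,s_i)$ has the first two moments of a three-point law on the ReLU graph. We then apply Theorem 8 with $q=2$. Constants now depend on $\delta$, and assertions hold w.h.p.

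We use two consequences of concentration on $SO(m)$ [Ver18]. Let $O$ be an independent Haar element. First, $L$ has the law of $OLO^T$. So every matrix $Q=Q(L)$ of bounded norm that is equivariant under conjugation satisfies
$$
\max_{i,j}|Q_{ij}-\tau(Q)\delta_{ij}|\lesssim m^{-1/2}\log m. \tag{12}
$$
Second, $L$ has the law of $OL$, which gives
$$
\tau(L),\ \tau(L^2),\ \tau(L^TL^2)=O(m^{-1}\log m). \tag{13}
$$
Indeed, as functions of $O$ these traces have mean $O(1/m)$ and are $O(m^{-1/2})$-Lipschitz.

*Step 1: a positive mean.* Let $\psi(t)=(t+\sqrt{t^2+4})/2$. This function is $1$-Lipschitz and satisfies
$$
\psi(t)-t=\psi(-t)=1/\psi(t),\qquad\psi(t)\le1+|t|.
$$
Set $k=\lceil\log^2m\rceil$, $u^0=0$ and $u^{l+1}=L\psi(u^l)$ for $l\le k$, with $\psi$ applied entrywise. Apply Gram–Schmidt to $\psi(u^0),\dots,\psi(u^k)$ to get orthonormal vectors $f_0,\dots,f_k$. In case of dependence, complete by a fixed rule.

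Each $f_l$ is determined by $Lf_0,\dots,Lf_{l-1}$. Given these images, the law of $L$ is still invariant under right multiplication by orthogonal maps that fix $f_0,\dots,f_{l-1}$. By induction, $(Lf_0,\dots,Lf_k)$ has the law of the first $k+1$ columns of $L$. This is a form of the conditioning method of [Bol14].

Apply (12) to $L$ and $L^TL$, and use (13) and $\tau(L^TL)\le1-\delta$. There is then a constant $\rho_0<1$ such that, on the span of the $f_l$,
$$
\|Lf\|\le\rho_0\|f\|,\qquad\|Lf\|_\infty\lesssim m^{-1/2}\log^2m\,\|f\|.
$$
Consequently $\|u^{l+1}-u^l\|\le\rho_0^l\sqrt m$ and $\|u^l\|\lesssim\sqrt m$. It follows that $\|u^k\|_\infty\lesssim\log^2m$ and $\|u^{k+1}-u^k\|\le m^{-2}$.

Put $\theta=\log^{-3}m$ and
$$
\bar w=\theta\psi(u^k),\qquad\bar s=M\bar w=\theta\big(\psi(-u^k)+u^k-u^{k+1}\big).
$$
Then
$$
\log^{-5}m\lesssim\bar w_i,\bar s_i\lesssim\log^{-1}m,\qquad\bar w_i\bar s_i=\theta^2+O(1/m). \tag{14}
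$$

*Step 2: the covariance.* Let $\Pi$ be the spectral projector of $(L+L^T)/2$ onto $(1+\delta,\infty)$. Then $\tau(M\Pi)\le-\delta^2$, whereas $\tau(M)\to1$. Choose $t$ so that $K_0=\Pi+tI$ satisfies $\tau(MK_0)=-\theta^2$. We have $\delta^2/2\le t\lesssim1$.

Let $K=K_0+E$, where $E$ is diagonal with
$$
E_{ii}=-\big((MK_0)_{ii}+\bar w_i\bar s_i\big)/M_{ii}.
$$
By (12)–(14), $\|E\|\lesssim m^{-1/2}\log m$. Hence $K\succ0$, both $K$ and $K^{-1}$ are bounded, and $(MK)_{ii}=-\bar w_i\bar s_i$ exactly. The off-diagonal entries of $K$, $MK$ and $MKM^T$ are $O(m^{-1/2}\log m)$.

Define
$$
Z_i=\begin{pmatrix}K_{ii}&-\bar w_i\bar s_i\\-\bar w_i\bar s_i&(MKM^T)_{ii}\end{pmatrix},\qquad
a_i=\bar w_i+\frac{K_{ii}}{\bar w_i},\qquad b_i=\bar s_i+\frac{(MKM^T)_{ii}}{\bar s_i}.
$$
The $Z_i$ are uniformly bounded and uniformly positive definite.

Place mass $\bar w_i/a_i$ at $(a_i,0)$, mass $\bar s_i/b_i$ at $(0,b_i)$, and the remaining mass at $(0,0)$. The first two masses are $o(1)$, so all three are positive. This law has mean $(\bar w_i,\bar s_i)$ and covariance $Z_i$. Each atom satisfies the ReLU constraints.

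Let $\mu_i$ be this law after centering and multiplication by $Z_i^{-1/2}$. With $e_i$ the coordinate vectors, set
$$
w=\bar w+K^{1/2}v,\qquad\gamma_i=Z_i^{-1/2}\begin{pmatrix}e_i^T\\e_i^TM\end{pmatrix}K^{1/2}.
$$
Then $\gamma_i\gamma_i^T=I_2$, and (H1), (H2) and (H4) hold for a large constant $\kappa$.

*Step 3: condition (H3).* Put $l_i=L^Te_i$. Up to bounded changes of coordinates with bounded inverses, (H3) asks for a uniform positive lower bound on the Gram matrix $\mathcal G$ of the $3m$ matrices
$$
e_ie_i^T,\qquad e_il_i^T+l_ie_i^T,\qquad l_il_i^T.
$$
Write $L=OL'O^T$ and condition on $L'$. Let $\omega=\tau(L^TL)$ and $\omega'=\tau((L^TL)^2)$. By the min-max principle, at least $\delta m$ singular values of $L$ exceed $1+\delta$. Thus $\delta\le\omega\le1$ and $\omega'-\omega^2\ge\delta^3$.

By (12) and (13), the $3\times3$ diagonal blocks of $\mathcal G$, and their expectations, equal $\operatorname{diag}(1,2\omega,\omega^2)+o(1)$ uniformly. The entries of an off-diagonal block $\mathcal G_{ij}$ are quadratic forms in $L_{ij}$, $L_{ji}$ and $(LL^T)_{ij}$. They are $O(1/m)$ in every fixed $L^p$ norm.

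The matrix $\mathbb E\mathcal G$ is invariant under permutations of the neurons. On vectors whose $m$ blocks sum to zero, it acts as $\operatorname{diag}(1,2\omega,\omega^2)+o(1)$. On vectors with equal blocks, it acts as $1/m$ times the Gram matrix of $I$, $L+L^T$ and $L^TL$. By (13), this is
$$
\begin{pmatrix}1&0&\omega\\0&2\omega&0\\\omega&0&\omega'\end{pmatrix}+o(1).
$$
So $\mathbb E\mathcal G$ is uniformly positive definite.

Let $\mathcal E$ be $\mathcal G-\mathbb E\mathcal G$ with its diagonal blocks removed. It remains to show that $\|\mathcal E\|\to0$ in probability. In the expansion of $\mathbb E\operatorname{trace}\mathcal E^4$, the terms with at most three distinct neurons contribute $O(1/m)$. The others contribute $O(m^4)$ times
$$
\mathbb E\operatorname{trace}(\mathcal E_{12}\mathcal E_{23}\mathcal E_{34}\mathcal E_{41}). \tag{15}
$$

Realize the first four rows $o_i$ of $O$ by Gram–Schmidt from standard Gaussian vectors $\zeta_i$. For bounded $Q$, put $Q^\circ=Q-\tau(Q)I$. For $i\ne j$,
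$$
\sqrt m\,o_i^TQo_j=\sqrt m\,o_i^TQ^\circ o_j=m^{-1/2}\zeta_i^TQ^\circ\zeta_j+o(1).
$$
This holds in probability, because the Gram–Schmidt corrections have relative size $O(m^{-1/2})$ and all the forms $\zeta_l^TQ^\circ\zeta_{l'}$ are $O(\sqrt m)$. Both sides have bounded moments, so it holds in every fixed $L^p$.

By Wick's formula, the joint cumulants of order $p\ge3$ of these normalized Gaussian forms are $O(m^{1-p/2})$. Forms attached to different pairs $\{i,j\}$ are uncorrelated. Their moments therefore factor over distinct pairs, up to $o(1)$.

The four factors in (15) are centered and belong to distinct pairs, so (15) is $o(m^{-4})$. Hence $\mathbb E\operatorname{trace}\mathcal E^4\to0$, and (H3) follows.

*Step 4: the pseudo-ray.* Apply Theorem 8 with $N=2d$, and view $\mathcal L$ as a functional of $w$. A static $d$-local inequality $f$ is nonnegative on the product of at most $d$ of the three-point supports. Interpolate $\sqrt f$ on this product by a polynomial $h$ that is affine in each pair $(w_i,s_i)$. Then $\deg h\le d$, and (R) gives
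$$
\mathcal L(p^2f)=\mathcal L((ph)^2)\ge0\qquad(\deg p\le d).
$$
Finally, $\mathcal L(ww^T)=K+\bar w\bar w^T\succ0$. Also $B\ne0$, since $\|L\|>1>\|D\|$. Thus $\mathcal L(\|x\|^2)>0$. ∎

## 6 Conclusion

For two Gaussian models of ReLU feedback, we determined the asymptotic threshold of SOS stability certificates at every fixed degree. It coincides with that of the circle criterion, and its conservatism is unbounded as the hidden layer widens. The finite convergence of the moment hierarchy in [MEN+24] therefore requires unbounded order on typical stable systems in the ranges found above. The block-Hankel hierarchy remains feasible on them at all orders.

The dimension required by our proof grows very quickly with the degree, so higher orders may well help on small networks. We have not treated degrees growing like a power of $m$, trained weights, or certificates that add auxiliary nonlinearities. Proposition 6 gives only lower bounds on the true stability threshold, for which mean-field theory suggests the value $\sqrt2$ in the recurrent model [KS15].
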